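# Randomized Ablation Is an Almost Optimal Noise for L0-norm Certified Robustness of Top-*k* Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized ablation certifies top-$k$ predictions against $\ell_0$-norm adversarial perturbations, and its certified radius is known to be almost tight. This tightness concerns one fixed noise. It leaves open whether another noise could certify far more on the same task. We answer this question for two broad classes. The first contains every noise applied independently and identically to the features. The second contains every noise on binary features that respects the symmetries of the $\ell_0$-norm, with arbitrary correlations and outputs.

Suppose such a noise certifies radius $r$ with slack $\gamma$, using probability lower bounds of at most $1-\eta$. We prove that one base classifier for randomized ablation certifies all the same inputs and labels at radius $\lfloor\Omega(\gamma^3r/\ln(1/\gamma\eta))\rfloor$. The loss does not depend on the task, the dimension, the number of labels, or $k$. The factor $\ln(1/\eta)$ is necessary, as are a power of $\gamma$ and both symmetry assumptions.

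## 1 Introduction

An $\ell_0$-norm attacker replaces a bounded number of features of an input by arbitrary values. Randomized smoothing defends against it by passing the input through a *noise*, applying a *base classifier*, and returning the most probable labels. The available noises include Gaussian noise (Cohen et al., 2019), random substitution (Lee et al., 2019), and *randomized ablation*, which keeps $e$ of the $d$ features at random (Levine & Feizi, 2020).

Jia et al. (2022) derived an almost tight certified radius of top-$k$ predictions for randomized ablation. In their experiments, ablation did much better than additive noise, and they proposed the search for other noises as future work.

Certificates alone cannot settle this search. A noise that destroys the input has a perfect certificate and supports no accurate classifier. Two noises must be compared on the same task, each with its best base classifier. To show that ablation cannot be beaten, one must therefore handle all tasks and all competing base classifiers.

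**Our work:** We prove such a statement for independent noises and for symmetric noises on binary features. The second class is large. For instance, one may shuffle and flip the features at random, apply any randomized network, and release its output together with the shuffle and the flips. We show that any base classifier for such a noise can be replaced by a base classifier for ablation that certifies the same inputs. At constant slack, the radius shrinks by at most a factor logarithmic in the number of Monte Carlo samples.

The main step is a simulation theorem. Suppose that changing one feature moves the output distribution by squared Hellinger distance at most $I/d$. Then the label probabilities of every base classifier can be estimated to error $\varepsilon$, at every input, from $O((I+1)/\varepsilon^2)$ random features.

For independent noise, this follows from the comparison with erasure channels of Polyanskiy & Wu (2017) and a minimax argument. That comparison replaces one coordinate at a time, which is not possible for correlated noise. We instead build an explicit estimator from the square root of the likelihood.

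Our contributions are the following:

- We prove that randomized ablation simulates every independent noise and every symmetric noise.
- We deduce that it almost matches their top-$k$ certificates on every task. For correlated noise on non-binary features, our bound is quadratically weaker.
- We show that the logarithmic loss is unavoidable and that neither symmetry can be dropped.

## 2 Theoretical Results

### 2.1 Building a smoothed classifier from an arbitrary noise

Each feature takes one of $q$ values, so an input is $\mathbf x\in\mathbb Z_q^d$. A noise $M$ produces output $o$ with probability $M(o|\mathbf x)$. For continuous outputs, $M(o|\mathbf x)$ is a density with respect to $\sum_{\mathbf x}M(\cdot|\mathbf x)$ and sums over $o$ are integrals. A base classifier may be randomized, so $f(o)$ is a probability vector over the $c$ labels. The vector of label probabilities is
$$p(\mathbf x)=\sum_oM(o|\mathbf x)f(o).\tag{1}$$
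The smoothed classifier returns the $k$ labels with the largest probabilities. The ablated input is $h(\mathbf x,e)=(S,\mathbf x_S)$, where $S$ is a uniformly random $e$-subset of $[d]$.

**Two classes of noise:** A noise is *independent* if $M(o|\mathbf x)=\prod_iW(o_i|x_i)$ for some kernel $W$. Examples are Gaussian, Laplacian and substitution noise.

Let $G$ be the group generated by the permutations of positions and the shifts $\mathbf x\mapsto\mathbf x+\mathbf u$. For $q=2$, these are all the maps that preserve $\ell_0$-distance. A noise is *symmetric* if $G$ acts on its outputs so that $M(go|g\mathbf x)=M(o|\mathbf x)$. Examples are:

- mixtures of ablations;
- $\mathbf x+\mathbf Z$ modulo $q$, for any exchangeable $\mathbf Z$;
- $(g,M_0(g\mathbf x))$, for uniform $g\in G$ and any randomized map $M_0$.

**The certificate of a noise:** A *test* is a function $a$ from outputs to $[0,1]$. Write $M(a|\mathbf x)=\sum_oa(o)M(o|\mathbf x)$. The Neyman–Pearson bounds at radius $r$ are
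$$\underline\Phi_r(p)=\inf\{M(a|\mathbf z):M(a|\mathbf x)\ge p\},\qquad \overline\Phi_r(p)=\sup\{M(a|\mathbf z):M(a|\mathbf x)\le p\},$$
taken over all tests and all pairs with $\|\mathbf z-\mathbf x\|_0\le r$.

Let $\underline{p_l}\le p_l(\mathbf x)$ and $\overline p_j\ge p_j(\mathbf x)$ for $j\ne l$. Following Jia et al. (2022), let $\overline p_{\Upsilon_t}$ be the sum of the $t$ smallest among the $k$ largest $\overline p_j$, capped at $1-\underline{p_l}$. We say that $(\mathbf x,l)$ is **$(r,\gamma,\eta)$-certified** for top-$k$ prediction if some such bounds satisfy
$$\underline{p_l}\le1-\eta,\qquad \underline\Phi_r(\underline{p_l})-\min_{1\le t\le k}\frac{\overline\Phi_r(\overline p_{\Upsilon_t})}{t}\ge\gamma.\tag{2}$$
The second condition is the usual top-$k$ certificate, holding with *slack* $\gamma$. The first is automatic in practice: a Clopper–Pearson lower bound from $n$ samples, at confidence at least $1/2$, is at most $1-1/(2n)$.

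For ablation, put
$$\Delta_e(s)=1-\binom{d-s}{e}\Big/\binom de\le \frac{es}{d}.$$
With exact probabilities, the certificate of Jia et al. (2022) at radius $s$ is
$$p_l-\Delta_e(s)>\min_{1\le t\le k}\frac{p_{\Upsilon_t}+\Delta_e(s)}t.\tag{3}$$
It is also valid for randomized base classifiers, since $s$ changes move the probability of any set of labels by at most $\Delta_e(s)$.

### 2.2 Deriving a certified radius for ablation from any other noise

**Derivation goal:** Given $M$ and $f$, we seek a small $e$ and a base classifier $f^*$ that reproduces the gaps between label probabilities from $h(\mathbf x,e)$.

Generating the noisy output directly is too expensive. For bit flips that leave correlation $\sigma$ with the input, the direct method keeps $\sigma d$ features, while we can afford only about $\sigma^2d$. We therefore estimate $p(\mathbf x)$ without generating the output.

**Simulating a noise of small sensitivity:** Define the *sensitivity*
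$$I(M)=d\cdot\max_{\|\mathbf x-\mathbf x'\|_0=1}\sum_o\Big(\sqrt{M(o|\mathbf x)}-\sqrt{M(o|\mathbf x')}\Big)^2.$$
For symmetric noise, $\sqrt{M(o|\cdot)}$ is close to a polynomial of degree $O(I(M))$. Its square then has an unbiased estimator from few features.

For a single output $o$, this estimator can have a huge variance. However, the permutations that fix $\mathbf x$ spread the errors of different outputs over high-dimensional irreducible representations. No bounded $f$ can align them.

**Theorem 1 (Simulation by Ablation).** *There is an absolute constant $C_0$ with the following property. Let $M$ be independent, or symmetric with $q=2$. For every $f$ and $1\le e\le d$, there is a function $\hat p$ such that*
$$\mathbb E\,\|\hat p(h(\mathbf x,e))-p(\mathbf x)\|_2^2\le C_0\,\frac{I(M)+1}{e}\qquad\text{for all }\mathbf x.$$
*If $M$ is symmetric and $q>2$, the same holds with $\sqrt e$ in the denominator. In both symmetric cases, $M$ may have total mass $\sum_oM(o|\mathbf x)\le1$.*

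*Proof.* See Appendix A. ∎

**Extracting a part of small sensitivity:** A certificate does not imply small sensitivity. A symmetric noise may reveal the whole input with probability $0.1$, or release an exact hash of it, and still certify a large radius.

We therefore resample about $r/2$ features before applying $M$, and cap each likelihood at a level chosen by a variational formula. The resulting noise always has sensitivity $O\big((d/r)\ln(1/\gamma\eta)\big)$. Condition (2) guarantees that it retains the gap between labels. This gives our main result.

**Theorem 2 (Almost Optimality of Ablation for Top-$k$ Predictions).** *There is an absolute constant $C$ with the following property. Let $M$ be independent, or symmetric with $q=2$, and let $f$ be any base classifier. Let $1\le r\le d$ and $\gamma,\eta\in(0,1/2]$. Put*
$$L=\ln\frac1{\gamma\eta},\qquad e=\min\Big\{d,\Big\lceil\frac{CdL}{\gamma^2r}\Big\rceil\Big\}.$$
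*Then there is one base classifier $f^*$ for $h(\cdot,e)$ such that, for every $k$, every $(r,\gamma,\eta)$-certified pair $(\mathbf x,l)$ satisfies (3) for $f^*$ at radius*
$$s=\Big\lfloor\frac{\gamma^3r}{10\,CL}\Big\rfloor.$$
*If $M$ is symmetric and $q>2$, the same holds with $e=\min\{d,\lceil(CdL/\gamma^2r)^2\rceil\}$ and $s=\lfloor\gamma^5r^2/(10C^2dL^2)\rfloor$.*

*Proof.* See Appendix B. ∎

Since $f^*$ does not depend on the input, the theorem applies to every data distribution. The certified top-$k$ accuracy of ablation at radius $s$ is at least the fraction of examples that $M$ certifies at radius $r$ in the sense of (2).

Next, we show that the losses and the assumptions are needed. A *task* is a set of labeled inputs. Its *ablation radius* is the largest $s$ at which some $e$ and some base classifier satisfy (3) on the whole task.

**Theorem 3 (Almost Tightness of the Comparison).** *Let $q=c=2$ and $k=1$. In each case below there are tasks, with $r$ arbitrarily large, all of whose examples are $(r,\gamma,\eta)$-certified by one noise and one base classifier.*

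*(a) The noise is independent and symmetric, $\gamma=1/2$, $\eta$ is arbitrarily small, and the ablation radius is $O(r/\ln(1/\eta))$.*

*(b) The noise is symmetric, $\eta=1/4$, $\gamma$ is arbitrarily small, and the ablation radius is $O(r\sqrt{\gamma\ln(1/\gamma)})$.*

*(c) The noise is symmetric under shifts only, $\gamma=1/2$, $\eta=1/8$, $r=\Omega(d/\ln d)$, and the ablation radius is $0$.*

*(d) The noise is symmetric under permutations only, $\gamma=1/2$, $\eta=1/8$, $r=\Omega(\sqrt{d/\ln d})$, and the ablation radius is $0$.*

*Proof.* See Appendix C. ∎

**Comparing with Jia et al. (2022):** Their tightness theorem fixes the noise and rules out a better analysis. Theorem 2 keeps their analysis and rules out a much better noise in our two classes. It also qualifies their empirical finding. At constant slack, independent noise can beat ablation by a factor of order $\ln(1/\eta)$, and by no more.

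## 3 Evaluation

We report no experiments. Table 1 instead compares ablation with other noises on the four tasks of Theorem 3. Its last column covers every $e$ and every base classifier.

**Table 1: Tasks on which another noise beats ablation.**

| Label | Competing noise | Its radius | Ablation radius |
|---|---|---|---|
| Parity of constant blocks | Independent flips | $r$ | $O(r/\ln(1/\eta))$ |
| Majority, or a parity on ties | Mixture of two ablations | $r$ | $O(r\sqrt{\gamma\ln(1/\gamma)})$ |
| Parity shared by all blocks | One random block | $\Omega(d/\ln d)$ | $0$ |
| Periodic function of the weight | Noisy weight | $\Omega(\sqrt{d/\ln d})$ | $0$ |

The large gains in the last two rows come from noises that know something about the task. One knows which positions belong together. The other knows that feature values can be added across positions.

## 4 Related Work

**Randomized smoothing for $\ell_0$-norm robustness:** Lee et al. (2019), Levine & Feizi (2020), Bojchevski et al. (2020) and Scholten et al. (2023) proposed particular noises and derived their certificates. The top-$k$ condition in (2) follows Jia et al. (2020; 2022). To our knowledge, earlier work does not compare ablation with a whole class of noises on every task.

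**Limits of smoothing for other norms:** Yang et al. (2020), Kumar et al. (2020) and Blum et al. (2020) bound how much noise is needed to certify a given $\ell_p$-norm radius. They measure a noise by its magnitude. We measure it by the tasks that remain solvable.

**Comparison with erasure channels:** Building on Evans & Schulman (1999), Polyanskiy & Wu (2017) showed that a memoryless channel is less informative than an erasure channel whose retention rate is its contraction coefficient. Ordentlich & Polyanskiy (2022) related this coefficient to the Hellinger diameter. Appendix A.2 reproves the form we need. The new parts of this work are the simulation of correlated noise, the transfer of certificates, and Theorem 3.

## 5 Conclusion

Among independent noises, and among symmetric noises on binary features, randomized ablation is optimal on every task up to a necessary logarithmic factor, at constant slack.

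Three limitations remain. For correlated noise with $q>2$, our bound on $e$ is quadratic, and we do not know whether a linear bound holds. The best exponent of $\gamma$ is determined only to lie between $1/2$ and $3$. Finally, we prove that $f^*$ exists, but not that it can be trained or evaluated efficiently.

## References

- A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.
- A. Bojchevski, J. Gasteiger, S. Günnemann. Efficient robustness certificates for discrete data. *ICML*, 2020.
- J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- W. Evans, L. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inf. Theory*, 1999.
- Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.*, 2016.
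- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.
- J. Jia, X. Cao, B. Wang, N. Z. Gong. Certified robustness for top-k predictions against adversarial perturbations via randomized smoothing. *ICLR*, 2020.
- J. Jia, B. Wang, X. Cao, H. Liu, N. Z. Gong. Almost tight L0-norm certified robustness of top-k predictions against adversarial perturbations. *ICLR*, 2022. arXiv:2011.07633.
- A. Kumar, A. Levine, T. Goldstein, S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*, 2020.
- G.-H. Lee, Y. Yuan, S. Chang, T. Jaakkola. Tight certificates of adversarial robustness for randomly smoothed classifiers. *NeurIPS*, 2019.
- A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. *AAAI*, 2020.
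- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- O. Ordentlich, Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inf. Theory*, 2022.
- Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017. arXiv:1508.06025.
- B. Sagan. *The Symmetric Group*. Springer, 2001.
- Y. Scholten, J. Schuchardt, A. Bojchevski, S. Günnemann. Hierarchical randomized smoothing. *NeurIPS*, 2023.
- G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

## A Proof of Theorem 1

Write $I=I(M)$ and $(a)_j=a(a-1)\cdots(a-j+1)$.

### A.1 Symmetric noise

We use two standard results.

**Lemma 1 (Bonami's inequality; O'Donnell, 2014, Chapter 9).** *If $Q$ is a multilinear polynomial and $\zeta$ is uniform on $\{\pm1\}^d$, then $\|Q(\zeta)\|_{L^4}\le\|Q(\sqrt3\zeta)\|_{L^2}$.*

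For a vector $\beta$ indexed by the $j$-subsets of $[d]$, write $\beta(Y)=\sum_{T\subseteq Y}\beta_T$. Let $\mathcal H_j$ be the span of the vectors for which
$$\beta(Y)=\prod_{m=1}^j\big(\mathbb I(a_m\in Y)-\mathbb I(b_m\in Y)\big),$$
where $a_1,b_1,\dots,a_j,b_j$ are distinct.

**Lemma 2 (Functions on $e$-subsets; Sagan, 2001; Filmus, 2016).** *Let $j\le e\le d/2$. Then $\mathcal H_j$ is an irreducible representation of the symmetric group, of dimension $\binom dj-\binom d{j-1}$. The spaces $V_j=\{S\mapsto\beta(S):\beta\in\mathcal H_j\}$, for $0\le j\le e$, form an orthogonal decomposition of the functions on $e$-subsets.*

For $\beta\in\mathcal H_j$ and $|Y|\le e$, we have
$$\mathbb E[\beta(S)\mid S\supseteq Y]=\frac{(d-e)_j}{(d-|Y|)_j}\beta(Y),\qquad \mathbb E\,\beta(S)^2=\frac{(e)_j(d-e)_j}{(d)_{2j}}\|\beta\|_2^2.\tag{4}$$
It suffices to check the first identity on the spanning vectors. If $Y$ contains both or neither element of some pair, both sides vanish. Otherwise, $\beta(S)=\beta(Y)$ when $S$ avoids the $j$ partners outside $Y$, and $\beta(S)=0$ when it does not. The second identity follows by expanding one factor $\beta(S)$ and applying the first with $Y=T$.

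**Choosing the degree:** The case $e=d$ is trivial. Otherwise we may discard features at random and assume $e\le d/2$, which changes $e$ by a factor of at most $3$.

For an integer $N\ge0$, let $N_*=N$ if $q=2$ and $N_*=N^2$ if $q>2$. Take the largest $N$ with $N_*\le e/1280$. It suffices to achieve mean squared error $44(I+1)/(N+1)$. If $N<\max\{1,I\}$, then $\hat p=0$ does so. We now assume $N\ge\max\{1,I\}$ and achieve $22I/N$.

**Truncating the square root:** Let $\varphi_o(\mathbf x)=\sqrt{M(o|\mathbf x)}$, and let $E_i$ average over feature $i$. The Hoeffding components
$$\alpha_{o,A}=\prod_{i\in A}(\mathrm{Id}-E_i)\prod_{i\notin A}E_i\,\varphi_o$$
sum to $\varphi_o$ and are orthogonal under the uniform distribution. Each depends only on $\mathbf x_A$.

By shift symmetry, $\sum_o\alpha_{o,A}(\mathbf x)\alpha_{o,B}(\mathbf x)$ does not depend on $\mathbf x$, so it equals its average. Hence there are numbers $\nu(A)\ge0$ such that, at every $\mathbf x$,
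$$\sum_o\alpha_{o,A}\alpha_{o,B}=\nu(A)\,\mathbb I(A=B),\qquad\sum_A\nu(A)\le1,\qquad\sum_A|A|\nu(A)\le I.\tag{5}$$
The last sum equals $\sum_i\sum_o(\varphi_o-E_i\varphi_o)^2$, which is at most $I$ by convexity.

From now on, $A$ and $B$ range over sets of size at most $N$. Put $\psi_o=\sum_A\alpha_{o,A}$ and $\tilde p=\sum_o\psi_o^2f(o)$. By (5), $\sum_o(\varphi_o-\psi_o)^2\le I/N$. Cauchy–Schwarz gives
$$\|\tilde p(\mathbf x)-p(\mathbf x)\|_2^2\le\Big(\sum_o|\varphi_o^2-\psi_o^2|\Big)^2\le4I/N.\tag{6}$$

**Constructing the estimator:** Let $\theta=2$ if $q=2$ and $\theta=1$ otherwise. For $w\in\mathbb R^d$, define
$$u_o(w)=\sum_{A,B}\alpha_{o,A}(\mathbf x)\alpha_{o,B}(\mathbf x)\prod_{i\in A\triangle B}(1+w_i)\prod_{i\in A\cap B}(1+\theta w_i).$$
This polynomial is multilinear in $w$, has degree at most $2N$, and satisfies $u_o(0)=\psi_o(\mathbf x)^2$.

When $w_i=-1$, it does not depend on $x_i$. Indeed, the terms with $i\in A\triangle B$ vanish. The terms with $i\in A\cap B$ vanish if $q>2$. If $q=2$, flipping $x_i$ changes the sign of both components in such a term, so their product is unchanged.

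Therefore, in the expansion
$$u_o(w)=\sum_{|Y|\le2N}u_{o,Y}\prod_{i\in Y}(1+w_i),$$
each coefficient $u_{o,Y}$ depends only on $\mathbf x_Y$. As for a U-statistic (Hoeffding, 1948), set
$$G_o(S)=\sum_{Y\subseteq S}\frac{u_{o,Y}}{\Pr(Y\subseteq S)},\qquad\hat p=\sum_oG_o(S)f(o).$$
Then $\hat p$ is a function of $(S,\mathbf x_S)$, and $\mathbb E\hat p=\tilde p(\mathbf x)$. We fix $\mathbf x$ and bound its variance.

**Bounding the derivatives:** Let $\nabla^ju_o=(\partial_Tu_o)_{|T|=j}$ be the vector of mixed derivatives in $w$.

**Lemma 3.** *For $j\ge1$ and $\tau\ge0$,*
$$\sum_o\|\nabla^ju_o(\tau\mathbf 1)\|_2\le K_j(1+\tau)^{3N},\qquad\text{where }K_j=3\sqrt{I/N}\,(80N_*/j)^{j/2}.$$

*Proof.* Let $P_o(w)=\sum_A\alpha_{o,A}\prod_{i\in A}(1+w_i)$. Write $1+\theta v=(1+v)^2-b(v)$. Thus $b(v)=v^2$ if $q=2$, and $b(v)=v+v^2$ otherwise. Expanding the product over $A\cap B$ gives
$$u_o(w)=\sum_{U\subseteq[d]}(-1)^{|U|}\prod_{i\in U}b(w_i)\,\big(\partial_UP_o(w)\big)^2.\tag{7}$$

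Substitute $w=\tau\mathbf 1+\kappa\zeta$, where $\kappa^2=j/(10N_*)$. Then $|b(w_i)|\le\bar b:=b(\tau+\kappa)$. The coefficient of $\prod_{i\in T}\zeta_i$ in $u_o(w)$ is $\kappa^{|T|}\partial_Tu_o(\tau\mathbf 1)$. Put $R_o=P_o(w)-P_o(0)$. By Parseval's identity and (7),
$$\kappa^j\|\nabla^ju_o(\tau\mathbf 1)\|_2\le\|u_o(w)-P_o(0)^2\|_{L^2}\le2|P_o(0)|\,\|R_o\|_{L^4}+X_o,\tag{8}$$
where
$$X_o=\|R_o\|_{L^4}^2+\sum_{U\ne\emptyset}\bar b^{|U|}\|\partial_UP_o(w)\|_{L^4}^2.$$

Let $\lambda=1+\tau$ and $\mu=\lambda^2+3\kappa^2$. Lemma 1 and (5) give
$$\sum_o\|R_o\|_{L^4}^2\le\sum_A\nu(A)\big(\mu^{|A|}-2\lambda^{|A|}+1\big)\le\sum_A\nu(A)\big(\mu^{|A|}-1\big),$$
$$\sum_o\|\partial_UP_o(w)\|_{L^4}^2\le\sum_{A\supseteq U}\nu(A)\mu^{|A|-|U|}.$$
Adding these bounds and using convexity in $|A|\in[0,N]$, we get
$$X:=\sum_oX_o\le\sum_A\nu(A)\big((\mu+\bar b)^{|A|}-1\big)\le\frac IN(\mu+\bar b)^N.$$
Since $\sum_oP_o(0)^2\le1$ and $I\le N$, the sum of (8) over $o$ is at most
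$$2\sqrt X+X\le3\sqrt{I/N}\,(\mu+\bar b)^N.$$

Finally, $\lambda^2+\tau+2\tau^2\le\lambda^3$. So $\mu+\bar b\le\lambda^3(1+5\kappa^2)$ if $q=2$, and $\mu+\bar b\le\lambda^3(1+\kappa+5\kappa^2)$ otherwise. In both cases, $(\mu+\bar b)^N\le\lambda^{3N}\exp(j)$. Divide by $\kappa^j$ and use $10\exp(2)<80$. ∎

The term $v$ in $b(v)$ is the only source of the quadratic loss for $q>2$.

**Computing the components of $G_o$:** For $\beta\in\mathcal H_j$, identity (4) gives
$$\mathbb E[G_o(S)\beta(S)]=\sum_Yu_{o,Y}\,\beta(Y)\frac{(d-e)_j}{(d-|Y|)_j}.$$
This vanishes for $j>2N$. For $1\le j\le2N$, we use the beta integral
$$\frac1{(d-m)_j}=\frac1{(j-1)!}\int_0^1y^{d-m-j}(1-y)^{j-1}\,dy.\tag{9}$$
We also have $\partial_Tu_o((1/y-1)\mathbf 1)=\sum_{Y\supseteq T}u_{o,Y}\,y^{j-|Y|}$ for $|T|=j$. Together these show that $\mathbb E[G_o(S)\beta(S)]=\langle\beta,v_o\rangle$, where
$$v_o=\frac{(d-e)_j}{(j-1)!}\int_0^1y^{d-2j}(1-y)^{j-1}\,\nabla^ju_o\big((1/y-1)\mathbf 1\big)\,dy.$$
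Apply Lemma 3, and then (9) with $m=j+3N\le e$. This yields
$$\sum_o\|v_o\|_2\le K_j\,\frac{(d-e)_j}{(d-j-3N)_j}\le K_j.\tag{10}$$

**Averaging over permutations:** For a permutation $\pi$, the map $g_\pi(\mathbf z)=\pi(\mathbf z-\mathbf x)+\mathbf x$ lies in $G$ and fixes $\mathbf x$. By symmetry, $\alpha_{g_\pi o,\pi A}(\mathbf x)=\alpha_{o,A}(\mathbf x)$, so $G_{g_\pi o}(\pi S)=G_o(S)$. Hence $\sum_o|\langle\pi\beta,v_o\rangle|$ does not depend on $\pi$.

By Lemma 2 and Schur's lemma, a uniformly random $\pi$ satisfies
$$\mathbb E_\pi\langle\pi\beta,v\rangle^2\le\frac{\|\beta\|_2^2\|v\|_2^2}{\dim\mathcal H_j}\qquad\text{for every }v.$$
Combining this with (10),
$$\sum_o|\langle\beta,v_o\rangle|=\sum_o\mathbb E_\pi|\langle\pi\beta,v_o\rangle|\le\frac{K_j\|\beta\|_2}{\sqrt{\dim\mathcal H_j}}.\tag{11}$$

Fix $\chi\in\{\pm1\}^c$, so that $|\langle\chi,f(o)\rangle|\le1$. By (4) and (11), the projection of $S\mapsto\langle\chi,\hat p\rangle$ onto $V_j$ has squared norm at most
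$$\frac{K_j^2\,(d)_{2j}}{\dim\mathcal H_j\,(e)_j(d-e)_j}\le2K_j^2\Big(\frac{8j}e\Big)^j=\frac{18I}N\Big(\frac{640N_*}e\Big)^j\le\frac{18I}N\,2^{-j}.$$
Here we used $\dim\mathcal H_j\ge\frac12\binom dj$, $(d)_{2j}\le\binom dj(jd)^j$, $(e)_j\ge(e/2)^j$ and $(d-e)_j\ge(d/4)^j$. All four hold because $j\le e/640$ and $e\le d/2$.

Summing over $j\ge1$ gives $\mathrm{Var}\langle\chi,\hat p\rangle\le18I/N$. Averaging over uniform $\chi$ gives $\mathbb E\|\hat p-\tilde p(\mathbf x)\|_2^2\le18I/N$. Adding the squared bias (6) gives $22I/N$. ∎

### A.2 Independent noise

Let $H=I/d$ and $\rho=4H$. If $I=0$, then $p$ is constant. If $e<8I$, take $\hat p=0$. We may therefore assume $0<8I\le e$, so that $\rho\le1$.

**One feature:** Let $\pi$ be a distribution on $\mathbb Z_q$, and let $\sum_a\pi_ag_a=0$. Put $s_a=\sqrt{W(\cdot|a)}$, $\bar s=\sum_a\pi_as_a$ and $\overline W=\sum_a\pi_as_a^2$. At each output, Cauchy–Schwarz gives
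$$\Big(\sum_a\pi_ag_as_a^2\Big)^2=\Big(\sum_a\pi_ag_a(s_a-\bar s)(s_a+\bar s)\Big)^2\le4\overline W\sum_a\pi_ag_a^2(s_a-\bar s)^2.$$
Divide by $\overline W$, sum over outputs, and use $\|s_a-\bar s\|_2^2\le H$. For any random feature $X_i$, its noisy version $O_i$, and any function $g$, we obtain
$$\mathrm{Var}\,\mathbb E[g(X_i)|O_i]\le\rho\,\mathrm{Var}\,g(X_i).\tag{12}$$
An observation that reveals $X_i$ with probability $\rho$, and nothing otherwise, attains equality in (12).

**All features:** Let $\mathbf X$ have any distribution, and let $O$ be its noisy version. Let $\mathcal V_m$ consist of $m$ independent rounds, each of which reveals every feature independently with probability $\rho$. Put
$$R=p(\mathbf X)-\mathbb E[p(\mathbf X)|\mathcal V_m],\qquad v_m=\mathbb E\|R\|_2^2.$$

Replace $O_1,\dots,O_d$, one at a time, by the observations of round $m+1$. At each step, apply (12) conditionally on all the other observations. This gives
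$$\mathbb E\|\mathbb E[R|\mathcal V_m,O]\|_2^2\le\mathbb E\|\mathbb E[R|\mathcal V_{m+1}]\|_2^2=v_m-v_{m+1}.$$
Also, $v_m=\mathbb E\langle R,f(O)\rangle$ and $\|f(O)\|_2\le1$. Cauchy–Schwarz therefore gives $v_m^2\le v_m-v_{m+1}$. Since $v_0\le1$, it follows that $v_m\le1/(m+1)$.

This holds for every distribution of $\mathbf X$. The risk is convex in the estimator and linear in the distribution. By the minimax theorem, one simplex-valued function of the revealed features has risk at most $1/(m+1)$ at every $\mathbf x$.

Take $m=\lfloor e/(8I)\rfloor$. The number of revealed features is binomial with mean at most $e/2$. By Chebyshev's inequality, it exceeds $e$ with probability at most $2/e$. Given its size, the revealed set is uniform, so we can otherwise draw it inside $S$. On failure, output any probability vector. The risk is at most $(8I+4)/e$, and averaging over the extra randomness does not increase it. ∎

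## B Proof of Theorem 2

Let $\mathbf Z_{\mathbf x}$ be obtained from $\mathbf x$ by resampling each feature uniformly, independently with probability $\rho\in(0,1)$. The entropy step in the next proof follows Impagliazzo et al. (2014).

**Lemma 4.** *Let $M$ be symmetric and $\Lambda>1$. Define $M'(o|\mathbf x)=\varphi_o(\mathbf x)^2$, where*
$$\varphi_o(\mathbf x)=\max_{\xi\ge0}\Big\{\sqrt{\mathbb E\min\{M(o|\mathbf Z_{\mathbf x}),\xi\}}-\sqrt{\xi/\Lambda}\Big\}.$$
*Then $M'$ is symmetric, $M'(o|\mathbf x)\le\mathbb E\,M(o|\mathbf Z_{\mathbf x})$, and $I(M')\le16\rho^{-1}\ln\Lambda$.*

*Proof.* Taking $\xi=0$ shows that $\varphi_o\ge0$. The first two claims then follow from the definition.

Fix $o$ and $\mathbf x$ with $\varphi_o(\mathbf x)>0$, and let $\xi$ be a maximizer. Put $v(\mathbf z)=\min\{M(o|\mathbf z),\xi\}$ and $m(\mathbf x')=\mathbb E\,v(\mathbf Z_{\mathbf x'})$. Then $v\le\xi\le\Lambda m(\mathbf x)$. Using the same $\xi$ at $\mathbf x'$ gives
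$$\varphi_o(\mathbf x)-\varphi_o(\mathbf x')\le\sqrt{m(\mathbf x)}-\sqrt{m(\mathbf x')}.$$

Write $\mathbf Z=\mathbf Z_{\mathbf x}$ and $v_i(a)=\mathbb E[v(\mathbf Z)|Z_i=a]/m(\mathbf x)$. Let $\mathbf x^{i\to a}$ be $\mathbf x$ with feature $i$ set to $a$, and let $a,a'$ be uniform on $\mathbb Z_q$. Then
$$m(\mathbf x^{i\to a})/m(\mathbf x)=(1-\rho)v_i(a)+\rho\,\mathbb E_{a'}v_i(a').$$
Consequently,
$$\frac{\mathbb E_a\big(\varphi_o(\mathbf x)-\varphi_o(\mathbf x^{i\to a})\big)_+^2}{m(\mathbf x)}\le\mathbb E_a(1-v_i(a))_+^2\le\frac1\rho\,\mathbb E(1-v_i(Z_i))_+^2\le\frac2\rho\,\mathbb E[v_i(Z_i)\ln v_i(Z_i)].$$
The first inequality uses $(1-\sqrt y)_+\le(1-y)_+$ and convexity. The second uses $\Pr(Z_i=a)\ge\rho/q$. The third uses $(1-y)_+^2\le2(y\ln y-y+1)$.

The last expectation is the relative entropy of the $i$-th marginal of the law of $\mathbf Z$ tilted by $v/m(\mathbf x)$. Since $\mathbf Z$ has independent coordinates, these entropies sum to at most the joint relative entropy, which is at most $\ln\Lambda$. As $m(\mathbf x)\le\mathbb E\,M(o|\mathbf Z)$, summing over $o$ gives
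$$\sum_i\mathbb E_a\sum_o\big(\varphi_o(\mathbf x)-\varphi_o(\mathbf x^{i\to a})\big)_+^2\le2\rho^{-1}\ln\Lambda.$$

By symmetry, $J=\mathbb E_a\sum_o(\varphi_o(\mathbf x)-\varphi_o(\mathbf x^{i\to a}))^2$ does not depend on $\mathbf x$ or $i$. For uniform $\mathbf x$, the pair $(\mathbf x,\mathbf x^{i\to a})$ is exchangeable, so $dJ\le4\rho^{-1}\ln\Lambda$. If two inputs differ only in feature $i$, compare both with $\mathbf x^{i\to a}$. The triangle inequality gives $I(M')\le4dJ$. ∎

Say that a vector $y$ has *gap* $\gamma$ at $l$ if every set $\Gamma_k$ of $k$ labels other than $l$ contains a label $j$ with $y_l-y_j\ge\gamma$.

Let $(\mathbf x,l)$ be certified, and let $t$ attain the minimum in (2). Given $\Gamma_k$, let $\Gamma'$ consist of its $t$ labels with the smallest upper bounds. Their total probability at $\mathbf x$ is at most $\overline p_{\Upsilon_t}$. Hence
$$\sum_{j\in\Gamma'}p_j(\mathbf z)\le\overline\Phi_r(\overline p_{\Upsilon_t})\qquad\text{whenever }\|\mathbf z-\mathbf x\|_0\le r.\tag{13}$$
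Taking $\mathbf z=\mathbf x$ and using (2) shows that $p(\mathbf x)$ has gap $\gamma$.

If $e=d$, then $s=0$ and we take $f^*=p$. We now assume $e<d$, which implies $r\ge32/\gamma$ when $C\ge32$. We construct $M'$ with $I(M')\le320dL/r$ whose vector $p'$, defined as in (1), has gap $3\gamma/4$ at every certified pair.

**Case I: $M$ is independent.** Take $M'=M$. We may assume that some pair is certified, so $\underline\Phi_r(1-\eta)\ge\gamma$.

Choose $\mathbf x$ and $\mathbf z$ that differ in $r$ features, each by a pair of values attaining $H=I(M)/d$. Then
$$B:=\sum_o\sqrt{M(o|\mathbf x)M(o|\mathbf z)}=(1-H/2)^r.$$
We have $B>0$, since otherwise $\underline\Phi_r(1-\eta)=0$. The test $a(o)=\mathbb I\big(M(o|\mathbf z)\le(B/\eta)^2M(o|\mathbf x)\big)$ satisfies $M(a|\mathbf x)\ge1-\eta$ and $M(a|\mathbf z)\le B^2/\eta$. Thus $\gamma\le\exp(-Hr)/\eta$, which means $I(M)\le dL/r$.

**Case II: $M$ is symmetric.** Put $\varepsilon=\gamma/16$. Apply Lemma 4 with $\rho=r/(2d)$ and $\Lambda=4/(\varepsilon^3\eta)$. Then $\ln\Lambda\le10L$, so $I(M')\le320dL/r$.

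Fix a certified pair $(\mathbf x,l)$ and write $\mathbf Z=\mathbf Z_{\mathbf x}$. By Chebyshev's inequality, $\Pr(\|\mathbf Z-\mathbf x\|_0>r)\le2/r\le\varepsilon$. Lemma 4 and (13) give
$$\min_{j\in\Gamma_k}p'_j(\mathbf x)\le\overline\Phi_r(\overline p_{\Upsilon_t})/t+\varepsilon.\tag{14}$$

To bound $p'_l$ from below, choose a quantile $\xi_o$ with
$$\Pr(M(o|\mathbf Z)>\xi_o)\le\varepsilon\eta\le\Pr(M(o|\mathbf Z)\ge\xi_o).$$
Then $m_o=\mathbb E\min\{M(o|\mathbf Z),\xi_o\}\ge\varepsilon\eta\,\xi_o$, so $\sqrt{\xi_o/\Lambda}\le(\varepsilon/2)\sqrt{m_o}$. Therefore $M'(o|\mathbf x)\ge(1-\varepsilon)m_o$. With the tests $a_{\mathbf z}(o)=f_l(o)\,\mathbb I(M(o|\mathbf z)\le\xi_o)$, this implies
$$p'_l(\mathbf x)\ge(1-\varepsilon)\,\mathbb E\,M(a_{\mathbf Z}|\mathbf Z).\tag{15}$$

Let $\omega(\mathbf z)=\sum_oM(o|\mathbf x)\,\mathbb I(M(o|\mathbf z)>\xi_o)$. Then $\mathbb E\,\omega(\mathbf Z)\le\varepsilon\eta$ and $M(a_{\mathbf z}|\mathbf x)\ge\underline{p_l}-\omega(\mathbf z)$. The enlarged test
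$$a_{\mathbf z}+\frac{\omega(\mathbf z)}{1-\underline{p_l}+\omega(\mathbf z)}\,(1-a_{\mathbf z})$$
has mean at least $\underline{p_l}$ at $\mathbf x$. It exceeds $a_{\mathbf z}$ by at most $\omega(\mathbf z)/\eta$. So whenever $\|\mathbf z-\mathbf x\|_0\le r$,
$$M(a_{\mathbf z}|\mathbf z)\ge\underline\Phi_r(\underline{p_l})-\omega(\mathbf z)/\eta.$$
Substituting into (15) gives $p'_l(\mathbf x)\ge\underline\Phi_r(\underline{p_l})-3\varepsilon$. By (2) and (14), the gap is at least $\gamma-4\varepsilon=3\gamma/4$.

**Deriving the certified radius:** Apply Theorem 1 to $M'$. We have $I(M')+1\le321dL/r$. For $C\ge64\cdot321\,C_0$, the estimator $\hat p$ has mean squared error at most $\gamma^2/64$ under either choice of $e$.

Project $\hat p$ onto $\{y\ge0:\sum_jy_j\le1\}$, which does not increase the error. Define
$$f_j^*=\hat p_j+\frac{1-\sum_{j'}\hat p_{j'}}c.$$
Its label probabilities satisfy
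$$p_l^*-p_j^*=\mathbb E(\hat p_l-\hat p_j)\ge p'_l-p'_j-\sqrt2\,\gamma/8.$$
So $p^*$ has gap $\gamma/2$ at every certified pair. Finally, $\Delta_e(s)\le es/d\le\gamma/5$. Thus (3) holds, using $t=1$. ∎

## C Proof of Theorem 3

With two labels, the *margin* is the probability of the correct label minus that of the other label. Condition (3) says that the margin exceeds $2\Delta_e(s)$. In particular, $\Delta_e(s)<1/2$. Since $\Delta_e(s)\ge1-\exp(-es/d)$, it follows that $2\Delta_e(s)\ge es/d$. So if (3) holds on a task, then under any distribution on that task,
$$s\le\frac de\cdot(\text{average margin}).\tag{16}$$

**Case (a).** Let $m\ge256$, and let $b\ge8\ln m$ be a multiple of $64$. An input consists of $m$ constant blocks of length $b$. Its label is the parity of the block values.

The noise flips each bit with probability $(1-\sigma)/2$, where $\sigma^2=4(\ln m)/b\le1/2$. By Hoeffding's inequality, majority votes in the blocks recover the label except with probability $\eta=1/m$.

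Put $r=b/64$. For inputs at distance at most $r$, the likelihood ratio has second moment at most
$$\Big(1+\frac{4\sigma^2}{1-\sigma^2}\Big)^r\le\sqrt m.$$
By Cauchy–Schwarz, $\overline\Phi_r(\eta)\le m^{-1/4}\le1/4$. Hence $\underline\Phi_r(1-\eta)\ge3/4$, and the slack is at least $1/2$.

For ablation, take uniform block values. The average margin is at most the probability that $S$ meets every block. If $e\ge(m\ln m)/4$, then (16) gives $s\le4b/\ln m$.

Otherwise, each block is missed with probability at least $(1-b/(d-e))^e\ge\exp(-2e/m)\ge m^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, all blocks are met with probability at most $m^{-1/2}$. Meeting them also requires $e\ge m$, so $s\le b/\sqrt m$. In both cases, $s\le256r/\ln(1/\eta)$.

**Case (b).** Write features as $\pm1$. Let $m\ge2$, $K=\lceil m\ln4m\rceil$ and $\mu=1/K$. Let $d$ be a large multiple of $32mK$. The task has two kinds of inputs:

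- inputs whose mean has absolute value at least $\mu$, labeled by the sign of the mean;
- inputs made of $m$ equally long blocks $v_i\cdot(1,\dots,1,-1,\dots,-1)$ of mean zero, labeled by $\prod_iv_i$.

The noise keeps one random feature with probability $1-\mu/2$, and $K$ random features otherwise. On one feature, $f$ returns its value. On $K$ features, it reads off one $v_i$ per block and returns their product, guessing at random if a block is missed.

The margin is at least $(1-\mu/2)\mu-\mu/2\ge\mu/4$ on the first kind, and at least $3\mu/8$ on the second. At $r=\mu d/32$, the output distribution moves by at most $2r/d=\mu/16$ in total variation. So (2) holds with bounds $1/2\pm\mu/8$ and $\gamma=\mu/8$.

For ablation, the second kind forces $e\ge m$. Now draw the features independently with mean $2\mu$ or $-2\mu$. By Pinsker's inequality, the two ablated views are within $3\mu\sqrt e$ in total variation. As $d\to\infty$, these inputs are of the first kind, with the intended label, with probability tending to $1$. Conditioned on this, the average margin is at most $4\mu\sqrt e$ for large $d$. By (16),
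$$s\le\frac{128r}{\sqrt m}=O\big(r\sqrt{\gamma\ln(1/\gamma)}\big).$$

**Case (c).** An input has $2^b$ blocks of length $b$, all of the same parity. That parity is the label. The noise reveals one random block, from which $f$ reads the label. At $r=2^b/8$, the output moves by at most $1/8$ in total variation. So (2) holds with $\eta=1/8$ and $\gamma=1/2$.

Ablation at radius $1$ needs margin above $2\Delta_e(1)=2e/d$, which forces $2e/d<1$. On a uniform input from the task, the view is independent of the label unless $S$ contains a whole block. So the average margin is at most $2^b(e/d)^b\le2e/d$, a contradiction.

**Case (d).** Let $m=8\lfloor\sqrt{d/(256\ln d)}\rfloor$. The task consists of the inputs whose weight $|\mathbf x|$ is a multiple of $m$, with label $(-1)^{|\mathbf x|/m}$. The noise releases $|\mathbf x|$ plus a uniform number in $(-m/2,m/2)$, and $f$ rounds to the nearest multiple of $m$. As in (c), condition (2) holds with $r=m/8$, $\eta=1/8$ and $\gamma=1/2$.

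Ablation at radius $1$ again needs $e<d/2$ and margin above $2/d$. Put $z=\exp(\mathrm i\pi/m)$. The function
$$\frac1m\sum_{0<j<2m,\ j\text{ odd}}z^{j|\mathbf x|}$$
equals the label on the task and vanishes elsewhere. Take $\mathbf x$ uniform on the cube and average over the features outside $S$. The correlation of this function with any $[-1,1]$-valued function of $\mathbf x_S$ is at most
$$\cos(\pi/2m)^{d-e}\le\exp(-d/2m^2)\le d^{-2}.$$
The corresponding sum over even $j\in[0,2m)$ shows that the task has measure at least $1/m-d^{-2}\ge1/(2m)$. So the average margin on the task is at most $2m/d^2<2/d$, a contradiction. ∎
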